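\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\phat}{\hat p}
\newcommand{\mubar}{\bar\mu}
\newcommand{\Ln}{L$^\natural$}
\newcommand{\Tineq}{T_{\mathrm{ineq}}}
\newcommand{\Tsfm}{T_{\mathrm{sfm}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\npm}[1]{\|#1\|_\infty^\pm}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning Warm-Starts at the Scale of Their Errors:\\
Tight Regret Bounds for L-/\Ln-Convex Function Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

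\begin{document}
\maketitle

\begin{abstract}
An L-/\Ln-convex function of $n$ variables can be minimized quickly from a prediction that lies near its set of minimizers. Sakaue and Oki (2023) learn such predictions in a box $[-C,C]^n$ with regret $O(C\sqrt{nT})$ over $T$ instances. A recent small-loss theorem of Sakaue (2026) gives $O(nC+\sqrt{nCL})$, where $L$ is the total error of the best prediction. In both bounds the size of the box multiplies the term that grows with time. We remove this dependence. If a prediction has error at least $s$ on at most $N(s)$ instances for every $s$, we obtain regret $O(nC+\sqrt n\int_0^C\sqrt{N(s)}\,ds)$ against it. For errors bounded by $\Delta$, this is $O(nC+\Delta\sqrt{nT})$. We prove a matching lower bound for every profile $N$ of integer errors, and we handle unknown $N$ by replacing $n$ with $n+\log T$. The upper bound is false for general convex Lipschitz losses. Its proof uses a property of graphs: in any sequence of edge insertions, only $O(n/\delta)$ edges arrive with effective resistance at least $\delta$.
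\end{abstract}

\section{Introduction}
When similar optimization problems are solved repeatedly, past instances can suggest where to start the next search. Dinitz et al.~\cite{Dinitz} proved that learned dual solutions accelerate weighted bipartite matching. Sakaue and Oki~\cite{SO22} extended the approach to L-/\Ln-convex minimization, which also covers weighted matroid intersection and discrete energy minimization. An instance $g$ of this class typically has many minimizers. For this reason, their later paper~\cite{SO23} measures the error of a prediction $\phat$ by its $\ell_\infty^\pm$-distance $\mubar(\phat;g)$ to $\conv(\argmin g)$. Steepest descent warm-started with $\phat$ takes $O(1+\mubar(\phat;g))$ iterations. Their main learning theorem \cite[Theorem~2]{SO23} states that, for any instances $g_1,\dots,g_T$, online gradient descent achieves
\[
 \Reg(u):=\sum_{t=1}^T\mubar(\phat_t;g_t)-\sum_{t=1}^T\mubar(u;g_t)\le C\sqrt{2nT}
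 \qquad\text{for all }u\in[-C,C]^n .
\]

The parameter $C$ is an a priori range for solutions, and it is usually large. For matching with weights in $[-W,W]$, one takes $C=nW$. Warm-starts are attractive exactly when some $u$ has errors of a much smaller size $\Delta$, and the bound above gains nothing in that case. The strongest refinement we know follows from Sakaue's theorem on online convex optimization~\cite{S26}. It gives $\Reg(u)=O(nC+\sqrt{nCL(u)})$, where $L(u)=\sum_t\mubar(u;g_t)$. For errors of size $\Delta$, its leading term is $\sqrt{nC\Delta T}$, which still grows with $C$.

Neither bound can be improved in terms of its own parameters, because $T$ and $L(u)$ do not distinguish many small errors from a few large ones. We therefore count errors at every scale. Define
\begin{equation}\label{eq:profile}
 N_u(s)=|\{t:\mubar(u;g_t)\ge s\}|\quad(0<s\le C),
 \qquad \Lambda(N)=\int_0^C\sqrt{N(s)}\,ds .
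\end{equation}
Up to normalization, $\Lambda(N_u)$ is the Lorentz $\ell_{2,1}$-norm of the errors of $u$ truncated at $C$. We have $\Lambda(N_u)\le C\sqrt T$, and the Cauchy--Schwarz inequality gives $\Lambda(N_u)\le\sqrt{CL(u)}$.

\begin{table}[t]
\centering
\caption{Regret against $u\in[-C,C]^n$, up to constant factors, for $T\ge2n$. The last column is for errors of $u$ bounded by an integer $\Delta\le C$. In the last two rows, $N$ is a given upper bound on $N_u$. The lower bound is for profiles of integer errors.}\label{tab}
\medskip
\begin{tabular}{lll}\toprule
 & General bound & Errors at most $\Delta$\\\midrule
Sakaue and Oki~\cite{SO23} & $C\sqrt{nT}$ & $C\sqrt{nT}$\\
Sakaue~\cite{S26} & $nC+\sqrt{nCL(u)}$ & $nC+\sqrt{C\Delta}\,\sqrt{nT}$\\
Upper bound (Theorem~\ref{thm:main}) & $nC+\sqrt n\,\Lambda(N)$ & $nC+\Delta\sqrt{nT}$\\
Lower bound (Theorem~\ref{thm:lower}) & $nC+\sqrt n\,\Lambda(N)$ & $nC+\Delta\sqrt{nT}$\\\bottomrule
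\end{tabular}
\end{table}

\subsection{Our Contribution}
We show that $\Lambda$ determines the optimal regret; see Table~\ref{tab}.

Section~\ref{sec:learning} gives a deterministic learner with regret $O(nC+\sqrt n\,\Lambda(N))$ against every $u$ with $N_u\le N$. Its amortized time per round is that of \cite[Theorem~2]{SO23} plus $O(\log T)$. For errors of size $\Delta$, the leading term improves on~\cite{SO23} by a factor of $C/\Delta$ and on~\cite{S26} by a factor of $\sqrt{C/\Delta}$. The sample complexity for excess error $\varepsilon$ falls from $O(nC^2/\varepsilon^2)$ in~\cite{SO23} to $O(n\Delta^2/\varepsilon^2+nC/\varepsilon)$. A second polynomial-time learner needs no information about $N$ and has the same regret bound with $n+\log T$ in place of $n$.

Section~\ref{sec:subgradient} reduces the cost of feedback when $g$ is a black box. The method of \cite[Theorem~5]{SO23} builds an inequality system for the minimizers using $O(n^2\log^2C)$ submodular function minimizations. We compute a subgradient without such a system, at the cost of $O(\mubar(\phat;g)+\log(n+1))$ minimizations.

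Appendix~\ref{app:lower} proves the lower bound. All its instances have a minimizer in the box, so the case $N\equiv T$ also answers the question left in \cite[Appendix~D]{SO23}. A variant of the construction shows that general convex Lipschitz losses force an extra factor of $\sqrt{\log(C/\Delta)}$. Hence our bound cannot follow from a theorem about that larger class.

\paragraph{Remarks and Limitations.}
We improve the learning guarantee and use the solver of~\cite{SO23} unchanged. Our constants are large and unoptimized, and running times count operations on real numbers. Our learners use $T$ and the observed loss values, neither of which is needed in~\cite{S26}. When $N$ is unknown, our bound matches the lower bound for $T\le2^{O(n)}$; we do not claim optimality for longer horizons.

\subsection{Related Work}
Khodak et al.~\cite{Khodak} introduced online learning as a general way to obtain predictions. Srinivas and Blum~\cite{SB} compete with several predictions, or moving ones, up to multiplicative factors. In their model each instance has a single target solution.

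Our algorithm builds on the \emph{revocable metric updates} of Gupta et al.~\cite{Gupta}, developed for online inverse optimization with optimal feedback. We take from that paper the continuous move, the revocation rule, the accounting in Lemma~\ref{lem:ledger}, and the idea of analyzing the unrevoked updates by themselves. Sakaue~\cite{S26} extended revocation to general convex losses, with one parameter that limits the effect of every update. On our box, \cite[Theorem~1]{S26} gives the bound quoted above. (It subtracts from each loss its minimum over the box, which is zero when the instance has a minimizer there.) We use a separate parameter at each scale and let the observed loss decide whether to update the metric. We also replace the trace argument of those papers with a count specific to graphs (Lemma~\ref{lem:resistance}).

That count concerns online leverage scores. The usual determinant bounds for them \cite{HAK,CMP} contain a logarithmic factor, and we have not found the logarithm-free statement for graphs in the literature. Our treatment of unknown $N$ adapts the expert method of Chen, Luo, and Wei~\cite{CLW}. Overweighting rounds with large loss is also analogous to the correction term used there.

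\section{Preliminaries}
Let $V=\{1,\dots,n\}$, $V_0=V\cup\{0\}$, and $X=[-C,C]^V$. We extend $p\in\R^V$ to $V_0$ by $p_0=0$. Then $\npm p=\max_{i\in V_0}p_i-\min_{i\in V_0}p_i$, and $X$ has diameter at most $4C$ in this norm. Let $e_1,\dots,e_n$ be the unit vectors of $\R^V$, let $e_0=0$, and put
\[
 \Zcal=\{e_j-e_i: i,j\in V_0\}.
\]
We write $\ones_Y$ for the indicator vector of a set $Y$. Logarithms are natural, and $T\ge2$.

\subsection{L-/\Ln-Convex Functions and Their Minimizers}\label{sec:lconvex}
For a proper function $g:\Z^V\to\R\cup\{+\infty\}$, define $G(q)=g((q_i-q_0)_{i\in V})$ on $\Z^{V_0}$. We call $g$ \emph{\Ln-convex} if $G(q)+G(q')\ge G(q\vee q')+G(q\wedge q')$ for all $q,q'$. L-convex functions form a subclass. We always assume $\argmin g\neq\emptyset$ and define
\[
 \mubar(p;g)=\min\{\npm{p^*-p}:p^*\in\conv(\argmin g)\}.
\]
This function is $1$-Lipschitz in $p$ with respect to $\npm\cdot$.

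Let $S=\argmin G$ and $\gamma_{ij}=\sup_{q\in S}(q_j-q_i)$ for $i,j\in V_0$. These numbers satisfy the triangle inequality. The inequalities $q_j-q_i\le\gamma_{ij}$ describe $S$ in $\Z^{V_0}$ and $\conv S$ in $\R^{V_0}$ \cite[Chapter~5 and Theorem~7.17]{Murota}. The shortest-path formula of~\cite{SO23} then reads
\begin{equation}\label{eq:max}
 \mubar(p;g)=\max_{i,j\in V_0}\,(p_j-p_i-\gamma_{ij}).
\end{equation}
Indeed, ``$\ge$'' follows from the inequalities describing $\conv S$. For ``$\le$'', the vector $q_i=\max_j(p_j-\gamma_{ij})$ belongs to $\conv S$, and every entry of $q-p$ lies between zero and the right-hand side; now shift $q$ so that $q_0=0$. Thus $\mubar(\cdot;g)$ is convex, and a maximizing pair gives a subgradient $e_j-e_i\in\Zcal$.

\begin{proposition}[{\cite[Section~4.2 and Lemma~3]{SO23}}]\label{prop:oracle}
Suppose that a minimizer of $g$ is given and that a system of box and difference constraints describing $\conv(\argmin g)$ can be obtained in time $\Tineq$. After obtaining the system, we can compute $\mubar(p;g)$ and a subgradient in $\Zcal$ at any $p$ in $O(n^2)$ time.
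\end{proposition}

\subsection{Effective Resistances}
For a positive semidefinite matrix $A$, let
\begin{equation}\label{eq:res}
 \rho(z;A)=\sup_{x\in\R^V}\bigl(2\ip{z,x}-x^\top Ax\bigr)\in[0,+\infty].
\end{equation}
This equals $z^\top A^{-1}z$ when $A$ is invertible. It is nonincreasing in $A$ and satisfies $\rho(z;wA)=\rho(z;A)/w$ for $w>0$. Also, $\rho(z;A+\kappa I)\uparrow\rho(z;A)$ as $\kappa\downarrow0$.

We identify a nonzero vector $e_j-e_i\in\Zcal$ with an edge $ij$ on $V_0$. If $A=\sum_lz_lz_l^\top$ for edges $z_l$, then $\rho(e_j-e_i;A)$ is the effective resistance between $i$ and $j$ in the multigraph they form.

\section{Learning Predictions}\label{sec:learning}
In round $t$, the learner outputs $\phat_t$ and then receives an L-/\Ln-convex function $g_t$, which may depend on $\phat_t$. A \emph{profile} is a nonincreasing function $N:(0,C]\to[0,T]$. Recall $N_u$ and $\Lambda$ from~\eqref{eq:profile}. All implicit constants below are absolute.

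\begin{theorem}\label{thm:main}
Let $C>0$ and $T$ be given. There are deterministic learners that output predictions in $X$ and have the following guarantees for every sequence $g_1,\dots,g_T$.
\begin{description}
\item[(i)] Given a profile $N$, the first learner satisfies
\[
 \Reg(u)=O\bigl(nC+\sqrt n\,\Lambda(N)\bigr)\qquad\text{for all $u\in X$ with $N_u\le N$.}
\]
\item[(ii)] Given no profile, the second learner satisfies
\[
 \Reg(u)=O\bigl((n+\log T)C+\sqrt{n+\log T}\,\Lambda(N_u)\bigr)\qquad\text{for all $u\in X$.}
\]
\end{description}
Under the assumptions of Proposition~\ref{prop:oracle}, their amortized times per round are $\Tineq+O(n^2+\log T)$ and $\Tineq+O(T(n^2+\log T))$, respectively.
\end{theorem}

The choice $N\equiv T$ places no condition on $u$. It recovers the $O(C\sqrt{nT})$ bound of~\cite{SO23}, where for $T<n$ we use the trivial bound $4CT$. The next theorem, proved in Appendix~\ref{app:lower}, shows that part~(i) is tight profile by profile.

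\begin{theorem}\label{thm:lower}
Let $C$ be a positive integer, let $T\ge2n$, and let $N$ be a profile that is constant on $(j-1,j]$ for $j=1,\dots,C$. For every randomized learner with predictions in $\R^V$, there are \Ln-convex functions $g_1,\dots,g_T$, each with a minimizer in $X$, and a point $u\in X$ minimizing $\sum_t\mubar(\cdot;g_t)$, such that $N_u\le N$ and
\[
 \E[\Reg(u)]=\Omega\bigl(nC+\sqrt n\,\Lambda(N)\bigr).
\]
\end{theorem}

The profile of any integer prediction has the form assumed here, since its errors are integers by~\eqref{eq:max}. We also obtain a sample complexity bound, whose proof is in Appendix~\ref{app:sample}.

\begin{corollary}\label{cor:sample}
Let $\mathcal D$ be a distribution over L-/\Ln-convex functions, $\varepsilon\in(0,C]$, and $\delta\in(0,1)$. Suppose we are given a nonincreasing $\tau:(0,C]\to[0,1]$, and put $\sigma=\int_0^C\sqrt{\tau(s)}\,ds$. Fix any $u\in X$ with $\Pr_{g\sim\mathcal D}[\mubar(u;g)\ge s]\le\tau(s)$ for all $s$. From
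\[
 T=O\Bigl(\Bigl(n+\log\frac1\delta\Bigr)\Bigl(\frac{\sigma^2}{\varepsilon^2}+\frac C\varepsilon\Bigr)\Bigr)
\]
independent samples, and without knowing $u$, we can compute $\phat\in X$ that satisfies $\E_{g\sim\mathcal D}[\mubar(\phat;g)-\mubar(u;g)]\le\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

The rest of this section proves Theorem~\ref{thm:main}(i). Part~(ii) is derived from the same analysis in Appendix~\ref{app:adaptive}.

\subsection{Gradient Descent with a Multiscale Revocable Metric}
Let $K$ be the smallest integer with $4^K\ge T$, and let $s_k=2^{-k}C$ for $k=0,\dots,K$. A \emph{schedule} is a sequence $\alpha_0,\dots,\alpha_K$ with
\[
 \alpha_0\le1,\qquad \alpha_K=2^{-K},\qquad \alpha_{k-1}/\alpha_k\in\{1,2,4\}\quad(1\le k\le K).
\]
Put $b_k=\alpha_ks_k$ and $B=\sum_{k=0}^Ks_k/\alpha_k$. Then
\begin{equation}\label{eq:basic}
 b_k<b_{k-1}\le8b_k,\qquad Tb_K\le C\le B\le2^{K+1}C .
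\end{equation}
The \emph{level} of a number $a\ge s_K$ is the smallest $k$ with $s_k\le a$. For $a$ of level $k$, define $\alpha(a)=\alpha_k$ and $\psi(a)=b_k$. For $0\le a<s_K$, define $\alpha(a)=\psi(a)=0$. Both functions are nondecreasing. If $a$ has level $k$, then $\min\{a,4C\}\le4s_k$. Using also $B\ge s_k/\alpha_k$, we obtain for all $a\ge0$
\begin{equation}\label{eq:psi}
 \alpha(a)\min\{a,4C\}\le4\psi(a),\qquad
 \frac{\min\{a,4C\}^2}{64B}\le\frac{\psi(a)}4+b_K .
\end{equation}

\paragraph{Algorithm 1.}
The input is a schedule. The state consists of a point $x\in\R^V$ and a set $\mathcal A$ of \emph{active} rounds, which determines the matrix
\[
 H=\frac{64}{b_0}I+\sum_{l\in\mathcal A}w_lz_lz_l^\top .
\]
Start with $x_1=0$ and $\mathcal A=\emptyset$. In round $t$, do the following.
\begin{enumerate}
\item \emph{Predict.} Output the point $\phat_t$ obtained by clipping each entry of $x_t$ to $[-C,C]$. Compute $a_t=\mubar(\phat_t;g_t)$ and a subgradient $\zeta_t\in\Zcal$ at $\phat_t$. Form $z_t$ from $\zeta_t$ by setting to zero each entry $i$ with $\zeta_{t,i}(x_{t,i}-\phat_{t,i})<0$. Note that $z_t\in\Zcal$.
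\item \emph{Move.} Starting from $x_t$, move $x$ with velocity $-H^{-1}z_t$ for time $y_t=1+\alpha(a_t)$. Whenever some $l\in\mathcal A$ satisfies $|\ip{z_l,x-x_{l+1}}|=8s_{k_l}$, \emph{revoke} it: delete $l$ from $\mathcal A$ and continue with the new $H$. Call the endpoint $x_{t+1}$.
\item \emph{Activate.} Let $R_t=z_t^\top H^{-1}z_t$ for the current $H$. If $32R_t>\max\{\psi(a_t),b_K\}$, add $t$ to $\mathcal A$ with
\[
 k_t=\min\{k:b_k<32R_t\},\qquad w_t=\frac{\alpha_{k_t}}{8s_{k_t}} .
\]
\end{enumerate}
Step~1 is a coordinatewise form of the reduction to unconstrained learning of \cite{CO,Cutkosky}.

Each round is revoked at most once, so the whole trajectory consists of at most $2T$ segments. We maintain $H^{-1}$ by rank-one updates in $O(n^2)$ time each. An active round confines one difference $x_j-x_i$ to an interval. For each pair $(i,j)$, we keep the endpoints of these intervals in balanced search trees with pointers to the innermost ones. Finding the next revocation then takes $O(n^2)$ time, and updating the trees takes $O(\log T)$ time. With Proposition~\ref{prop:oracle}, this gives the running time claimed in~(i).

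\subsection{Regret for a Fixed Schedule}
Fix $u\in X$ and write $\ell_t=\mubar(u;g_t)$. Since $\phat_t,u\in X$, we have $|a_t-\ell_t|\le4C$. We aim at the following inequality. The second term on its left side is needed only in the appendices.

\begin{proposition}\label{prop:schedule}
For every schedule and every $u\in X$, Algorithm~1 satisfies
\[
 \Reg(u)+\frac14\sum_{t=1}^T\psi(a_t)\le8\sum_{t=1}^T\psi(2\ell_t)+O(nB).
\]
\end{proposition}

We say that a round \emph{survives} if it is still active after round $T$. For an activated round $t$, let $x'_t$ be the point at which it is revoked, or $x_{T+1}$ if it survives, and put $d_t=\ip{z_t,x_t'-x_{t+1}}$. With $k=k_t$, the revocation rule gives
\begin{equation}\label{eq:d}
 |w_td_t|\le\alpha_k,\qquad\text{and}\qquad \tfrac12w_td_t^2=4b_k\ \text{ if $t$ is revoked.}
\end{equation}
For the other rounds, put $w_t=d_t=0$. The first lemma adapts the accounting of~\cite{Gupta}.

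\begin{lemma}\label{lem:ledger}
We have $\Reg(u)\le32nB+\sum_tE_t$, where
\[
 E_t=(\alpha(a_t)+w_td_t)(\ell_t-a_t)+6R_t-\tfrac12w_td_t^2 .
\]
\end{lemma}
\begin{proof}
First, $z_{t,i}(x_{t,i}-u_i)\ge\zeta_{t,i}(\phat_{t,i}-u_i)$ for each $i$. This is immediate if Step~1 keeps entry $i$. Otherwise $\phat_{t,i}=\pm C$ has the sign opposite to $\zeta_{t,i}$, so the right side is nonpositive. By convexity, $\ip{z_t,x_t-u}\ge a_t-\ell_t$.

During the move, $H$ only decreases. Hence $\ip{z_t,x}$ decreases at a rate between $0$ and $R_t$. As $y_t\le2$,
\begin{equation}\label{eq:r}
 r_t:=\ip{z_t,x_{t+1}-u}\ge a_t-\ell_t-2R_t .
\end{equation}

Consider $\Phi=\frac12(x-u)^\top H(x-u)\ge0$. Initially $\Phi\le32nC^2/b_0\le32nB$. Between revocations in round $t$, its derivative is $-\ip{z_t,x-u}\le-r_t$. The motion therefore lowers $\Phi$ by at least $y_tr_t$. Activating $t$ raises $\Phi$ by $w_tr_t^2/2$, and deleting it at $x_t'$ lowers $\Phi$ by $w_t(r_t+d_t)^2/2$. For the analysis, delete all surviving rounds at $x_{T+1}$. Adding up the changes yields
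\[
 \sum_t\Bigl((y_t+w_td_t)r_t+\tfrac12w_td_t^2\Bigr)\le32nB .
\]
By~\eqref{eq:d}, $0\le y_t+w_td_t\le3$. Together with~\eqref{eq:r}, this shows that the $t$th summand is at least $a_t-\ell_t-E_t$.
\end{proof}

The second lemma charges each round to the error of $u$, except for a remainder from the surviving rounds.

\begin{lemma}\label{lem:charge}
For every $t$,
\[
 E_t+\tfrac14\psi(a_t)\le8\psi(2\ell_t)+b_K+
 \begin{cases}4b_{k_t}&\text{if $t$ survives,}\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
We omit the index $t$.

\emph{The round is not activated.} Then $E=\alpha(a)(\ell-a)+6R$. If $a<s_K$, then $\alpha(a)=\psi(a)=0$ and $6R\le b_K$, and we are done. Otherwise let $k$ be the level of $a$. Since $32R\le b_k$,
\[
 E+\tfrac14\psi(a)\le\alpha_k(\ell-a)+\tfrac7{16}b_k .
\]
If $\ell<s_k/2$, the first term is at most $-b_k/2$, so the sum is negative. If $\ell\ge s_k/2$, then $b_k\le\psi(2\ell)$. The first term is positive only when $\ell>a$, and then it is at most $\alpha(\ell)\min\{\ell,4C\}\le4\psi(\ell)$ by~\eqref{eq:psi}. So the sum is at most $5\psi(2\ell)$.

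\emph{The round is activated with $k_t=k$.} From $\|z\|_2^2\le2$ and $H\succeq(64/b_0)I$ we get $32R\le b_0$, so $k\ge1$. The choice of $k$ gives
\[
 \psi(a)<32R\le b_{k-1}\le8b_k .
\]
Consequently $a<s_{k-1}=2s_k$, $\alpha(a)\le\alpha_k$, $\psi(a)\le b_k$, and $6R\le\frac32b_k$. By~\eqref{eq:d}, the coefficient $c=\alpha(a)+wd$ lies in $[-\alpha_k,2\alpha_k]$. There are three cases.
\begin{itemize}
\item If $\ell\le a$, then $c(\ell-a)\le\alpha_ka\le2b_k$.
\item If $a<\ell<s_k$, then $c(\ell-a)\le2\alpha_ks_k=2b_k$.
\item If $\ell>a$ and $\ell\ge s_k$, then $c(\ell-a)\le2\alpha(\ell)\min\{\ell,4C\}\le8\psi(\ell)$.
\end{itemize}
In each case,
\[
 E+\tfrac14\psi(a)\le8\psi(\ell)+\bigl(2+\tfrac32+\tfrac14\bigr)b_k-\tfrac12wd^2 .
\]
The last term is nonpositive, and it equals $-4b_k$ if the round is revoked.
\end{proof}

\subsection{Counting the Surviving Rounds}
We now use the fact that the vectors $z_t$ are edges of a graph. The next lemma has no analogue for arbitrary vectors: in dimension one, the infinite sequence $z_t=2^t$ satisfies its hypothesis with $\delta=1$.

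\begin{lemma}\label{lem:resistance}
Let $z_1,\dots,z_m\in\Zcal$, $L_t=\sum_{l\le t}z_lz_l^\top$, and $\delta\in(0,1]$. If $\rho_t:=\rho(z_t;L_{t-1})\ge\delta$ for every $t$, then $m\le200n/\delta$.
\end{lemma}
\begin{proof}
\emph{Large resistances.} Suppose that $m'$ edges have $\rho_t\ge3$. Insert only these edges, in order, into the empty graph on $V_0$; their resistances on arrival can only grow. At most $n$ of them join two components, and these leave the number of maximal forests unchanged. By the matrix-tree theorem, each other edge multiplies this number by one plus its resistance, hence by at least $4$. There are at most $2^{m'}$ forests in the end. Thus $4^{m'-n}\le2^{m'}$, that is, $m'\le2n$.

\emph{Small resistances.} For $\theta>0$, let $J=\{t:\rho_t\le\theta\}$. We claim that
\begin{equation}\label{eq:claim}
 \sum_{t\in J}\log(1+\rho_t)\le\sqrt{2\theta mn}.
\end{equation}
Assume $J\ne\emptyset$. Fix $\kappa>0$, and put $A_t=L_t+\kappa I$ and $\rho_t'=z_t^\top A_{t-1}^{-1}z_t\le\rho_t$. We process the edges in order, maintaining a matrix $F$ whose columns form a basis for the span of the vectors $z_t$, $t\in J$, seen so far. We track
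\[
 D=\det\Gamma,\qquad\Gamma=F^\top A^{-1}F,
\]
where $A$ is the current matrix $A_t$. Initially $F$ has no columns and $D=1$.

If $t\notin J$, replacing $A_{t-1}$ by $A_t$ does not increase $D$. Let $t\in J$. If $z_t$ is outside the column space of $F$, first append it as a column. This multiplies the Gram determinant $D$ by at most $z_t^\top A_{t-1}^{-1}z_t\le\theta$. Now $z_t=Fc$ for some $c$, and $c^\top\Gamma c=\rho'_t$. By the Sherman--Morrison formula, replacing $A_{t-1}$ by $A_t$ changes $\Gamma$ to
\[
 \Gamma-\frac{\Gamma cc^\top\Gamma}{1+\rho_t'},
\]
which divides $D$ by exactly $1+\rho_t'$. If $F$ ends with $r\le n$ columns, then
\begin{equation}\label{eq:Dupper}
 D\le\theta^r\prod_{t\in J}(1+\rho_t')^{-1}.
\end{equation}

The final columns of $F$ form a forest with $r$ edges. Choose a root in each of its trees, taking vertex $0$ whenever the tree contains it. Let $U\subseteq V$ consist of the $r$ non-root vertices. The submatrix $F_U$ of rows in $U$ has determinant $\pm1$. Write $A=A_m$. Restricting the supremum in~\eqref{eq:res} to vectors supported on $U$ shows that $\Gamma\succeq F_U^\top(A_{UU})^{-1}F_U$. Since $\operatorname{tr}A_{UU}\le\kappa r+2m$, the AM--GM inequality gives
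\[
 D\ge\frac1{\det A_{UU}}\ge\Bigl(\kappa+\frac{2m}r\Bigr)^{-r}.
\]
Combine this with~\eqref{eq:Dupper} and let $\kappa\downarrow0$. The left side of~\eqref{eq:claim} is then at most $r\log(2\theta m/r)$, and the claim follows from $\log x\le\sqrt x$.

\emph{Summing over scales.} For $\rho\in[0,3]$, concavity gives $\log(1+\rho)\ge0.46\rho$. By~\eqref{eq:claim}, at most $13\sqrt{mn/\theta}$ edges satisfy both $\theta/4\le\rho_t<\theta$ and $\rho_t<3$. Summing over $\theta=4^j\delta$ for $j\ge1$ and adding the large resistances, we get
\[
 m\le2n+13\sqrt{mn/\delta}.
\]
Hence $x=\sqrt{m\delta/n}$ satisfies $x^2\le2+13x$, which implies $x^2\le200$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
Fix $k$ and consider, in order, the surviving rounds with $k_t=k$. All have the same weight $w=\alpha_k/(8s_k)$. For one such round $t$, let $L$ be the sum of $z_lz_l^\top$ over the earlier ones. They were all active when $R_t$ was computed, so $H\succeq wL$ at that moment. Therefore
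\[
 \rho(z_t;L)\ge wR_t>\frac{\alpha_k}{8s_k}\cdot\frac{b_k}{32}=\frac{\alpha_k^2}{256}.
\]
By Lemma~\ref{lem:resistance}, there are $O(n/\alpha_k^2)$ such rounds. The last terms in Lemma~\ref{lem:charge} thus sum to $\sum_kO(nb_k/\alpha_k^2)=O(nB)$. Lemmas~\ref{lem:ledger} and~\ref{lem:charge}, with $Tb_K\le B$, complete the proof.
\end{proof}

\subsection{Choice of the Schedule}
\begin{lemma}\label{lem:tune}
For every profile $N$ and every $\nu\ge1$, there is an explicit schedule with
\[
 \nu B+\sum_{k=0}^Kb_kN(s_k/2)=O\bigl(\nu C+\sqrt\nu\,\Lambda(N)\bigr).
\]
\end{lemma}
\begin{proof}
Write $N_k=N(s_k/2)$. For $k<K$, let $h_k$ be the smallest power of two that is at least $\max\{1,\sqrt{N_k/\nu}\}$, and let $h_K=2^K$. Since $N_k\le T\le4^K$, the sequence $h_k$ is nondecreasing and $h_k\ge\sqrt{N_k/\nu}$ for all $k$. Set
\[
 1/\alpha_k=\max_{k\le j\le K}4^{k-j}h_j .
\]
Then $1/\alpha_{k-1}=\max\{h_{k-1},1/(4\alpha_k)\}$ is a power of two between $1/(4\alpha_k)$ and $1/\alpha_k$, and $\alpha_0\le1$. So this is a schedule. We have $\alpha_kN_k\le N_k/h_k\le\sqrt{\nu N_k}$ and
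\[
 B\le\sum_js_jh_j\sum_{k\le j}2^{k-j}\le2\sum_js_jh_j
 =O\Bigl(C+\sum_js_j\sqrt{N_j/\nu}\Bigr),
\]
where we used $s_Kh_K=C$. Finally, $N(s)\ge N_k$ on the disjoint intervals $(s_k/4,s_k/2]$, so $\sum_ks_k\sqrt{N_k}\le4\Lambda(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The definition of $\psi$ gives
\begin{equation}\label{eq:layers}
 \psi(2\ell)\le\sum_{k:\ \ell\ge s_k/2}b_k,
 \qquad\text{and hence}\qquad
 \sum_t\psi(2\ell_t)\le\sum_kb_kN_u(s_k/2).
\end{equation}
Run Algorithm~1 with the schedule of Lemma~\ref{lem:tune} for $\nu=n$, and apply Proposition~\ref{prop:schedule}.
\end{proof}

\section{Computing Subgradients without Inequality Systems}\label{sec:subgradient}
For matching, matroid intersection, and energy minimization, \cite[Section~5.1]{SO23} gives efficient ways to obtain the system in Proposition~\ref{prop:oracle}. Here we treat general $g$, using the notation of Section~\ref{sec:lconvex}.

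A \emph{local problem} asks for the smallest and the largest minimizer of the submodular function $Y\mapsto G(q-\ones_Y)$ subject to $Y'\subseteq Y\subseteq Y''$, for given $q$, $Y'$, and $Y''$. Its size is $|Y''\setminus Y'|$. A step of steepest descent is a minimization of the same kind. Let $\Tsfm\ge n$ bound the time needed to solve any collection of local problems whose sizes are positive and sum to at most $n+1$.

\begin{theorem}\label{thm:subgradient}
Given $p\in\R^V$ and $p^*\in\argmin g$, we can compute $\mubar(p;g)$ and a subgradient in $\Zcal$ at $p$ in $O((\npm{p^*-p}+\log(n+1))\Tsfm)$ time.
\end{theorem}

If $p^*$ is the output of the solver of~\cite{SO23} warm-started with $p=\phat_t$, then Proposition~2 and the proof of Theorem~1 there give $\npm{p^*-p}\le3\mubar(p;g)+2$. In Theorem~\ref{thm:main}(i), we may therefore replace $\Tineq$ by $O((\mubar(\phat_t;g_t)+\log(n+1))\Tsfm)$. The proof combines~\eqref{eq:max} with two standard tools: monotone descent~\cite{KS} and divide and conquer on nested minimizers~\cite{Hochbaum}.

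\begin{proof}
The least element of $S$ above $\lceil p\rceil$ is $q^\circ$, where $q^\circ_i=\max_j(\lceil p_j\rceil-\gamma_{ij})$. We first find it. Start from $q=(0,p^*)+c\ones_{V_0}$, with the smallest integer $c$ for which $q\ge\lceil p\rceil$. Every entry of $q-q^\circ$ lies in $[0,\npm{p^*-p}+1]$. Since $(q-\ones_{V_0})\vee q^\circ\in S$, the largest $Y\subseteq\{i:q_i>\lceil p_i\rceil\}$ with $q-\ones_Y\in S$ is $\{i:q_i>q_i^\circ\}$. One local problem finds this set. Repeating $q\leftarrow q-\ones_Y$ until $Y=\emptyset$ gives $q^\circ$ after at most $\npm{p^*-p}+2$ local problems.

Call $(i,j)$ \emph{tight} if $q^\circ_j-q_i^\circ=\gamma_{ij}$. This relation is reflexive and transitive. Every maximizing pair $(i,j)$ in~\eqref{eq:max} is tight. Indeed, for this $i$, the index $j$ maximizes $p_j-\gamma_{ij}$ and hence its ceiling. So $q_i^\circ=\lceil p_j\rceil-\gamma_{ij}\le q_j^\circ-\gamma_{ij}$, and the reverse inequality holds because $q^\circ\in S$. With $d=q^\circ-p$, a tight pair satisfies $p_j-p_i-\gamma_{ij}=d_i-d_j$. It thus suffices to maximize $d_i-d_j$ over tight pairs.

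Order $V_0$ as $i_1,\dots,i_{n+1}$ by nonincreasing $d$, and let
\[
 Y_k=\{j:(i_l,j)\text{ is tight for some }l\le k\}.
\]
Then $\emptyset=Y_0\subseteq\dots\subseteq Y_{n+1}=V_0$. For $j\in Y_k\setminus Y_{k-1}$, a best tight pair ending in $j$ is $(i_k,j)$. So the chain determines the answer.

We have $q^\circ-\ones_Y\in S$ exactly when no tight pair $(i,j)$ has $i\in Y$ and $j\notin Y$. Hence $Y_k$ is the smallest minimizer of $G(q^\circ-\ones_Y)$ among sets containing $i_1,\dots,i_k$. Given $Y_a$ and $Y_b$, we find $Y_{\lfloor(a+b)/2\rfloor}$ by a local problem of size at most $|Y_b\setminus Y_a|$ and recurse on both halves. The recursion has depth $O(\log(n+1))$, and the sizes at each depth sum to at most $n+1$.
\end{proof}

\section{Conclusion}
For every profile $N$ of integer errors, the optimal regret for learning predictions near the minimizers of L-/\Ln-convex functions is $\Theta(nC+\sqrt n\,\Lambda(N))$. When errors are small, the size of the search box is paid for once, and the remaining regret is governed by the errors themselves. We leave open whether this bound can be attained for unknown $N$ and all horizons, and whether unknown $N$ can be handled at the cost of a single run of Algorithm~1.

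\appendix
\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:adaptive}
There are $M\le3^K\le4T$ schedules. We run one copy of Algorithm~1 for each of them, evaluating losses and subgradients at that copy's own predictions. All copies share one inequality system per round. We combine them by a version of the multiscale weights of~\cite{CLW}, written with the product update of~\cite{CMS}.

Let $\phat_{t,i}$, $a_{t,i}$, $B_i$, and $\psi_i$ refer to copy $i$. Put $\lambda_i=1/(64B_i)$, $\lambda^*=\max_i\lambda_i$, and $v_{t,i}=a_{t,i}-\min_ja_{t,j}$. Then $0\le v_{t,i}\le\min\{a_{t,i},4C\}$, so $\lambda_iv_{t,i}\le1/16$.

Give each copy the initial weight $\pi_{1,i}=\lambda_i/(M\lambda^*)$. Then raise the weight of one copy with $\lambda_i=\lambda^*$ until the total is $1$. By~\eqref{eq:basic},
\[
 \log(1/\pi_{1,i})=O(\log T),\qquad Q_1\le2/\lambda^*,\qquad\text{where }Q_t:=\sum_i\pi_{t,i}/\lambda_i .
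\]
In round $t$, output $\phat_t=\sum_i\pi_{t,i}\phat_{t,i}/\sum_i\pi_{t,i}$ and update
\[
 \pi_{t+1,i}=\pi_{t,i}(1-\lambda_iv_{t,i})e^{\lambda_ic_t},
\]
where $c_t\ge0$ is chosen to put the total weight in $[1-1/T,1]$. At $c_t=0$ the total lies in $[1/4,1]$, and the rates $\lambda_i$ differ by a factor of at most $2^{K+1}$. Thus $O(\log T)$ bisection steps find $c_t$, and the running time is as claimed.

Since $e^{-x}\ge1-x$ and the total weight is at most $1$,
\[
 Q_t-\sum_j\pi_{t,j}v_{t,j}=\sum_j\frac{\pi_{t+1,j}e^{-\lambda_jc_t}}{\lambda_j}\ge Q_{t+1}-c_t .
\]
Hence $\sum_t\sum_j\pi_{t,j}v_{t,j}\le Q_1+\sum_tc_t$. Fix a copy $i$. From $\pi_{T+1,i}\le1$ and $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$, we get
\[
 \sum_tc_t\le\frac{\log(1/\pi_{1,i})}{\lambda_i}+\sum_t\bigl(v_{t,i}+\lambda_iv_{t,i}^2\bigr).
\]
Convexity and the bound on the total weight give
\[
 \mubar(\phat_t;g_t)-\min_ja_{t,j}\le\sum_j\pi_{t,j}v_{t,j}+4C/T .
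\]
Combining these inequalities with $Q_1\le128B_i$ and~\eqref{eq:psi} yields
\[
 \sum_t\bigl(\mubar(\phat_t;g_t)-a_{t,i}\bigr)\le\frac14\sum_t\psi_i(a_{t,i})+O(B_i\log T).
\]
Adding Proposition~\ref{prop:schedule} for copy $i$ cancels the sum on the right. For every $u\in X$ and every $i$, we obtain
\[
 \Reg(u)\le8\sum_t\psi_i(2\ell_t)+O((n+\log T)B_i).
\]
Take the schedule of Lemma~\ref{lem:tune} for $N=N_u$ and $\nu=n+\log T$, and apply~\eqref{eq:layers}.\qed

\section{Proof of Corollary~\ref{cor:sample}}\label{app:sample}
We use online-to-batch conversion~\cite{CCG} with a second-order martingale bound. Let $\nu=n+\log(2/\delta)$. Run Algorithm~1 with the schedule of Lemma~\ref{lem:tune} for this $\nu$ and $N=T\tau$. Output $\phat=\frac1T\sum_t\phat_t$.

Let $\xi_t=a_t-\ell_t$, let $\bar\xi_t$ be its expectation given $g_1,\dots,g_{t-1}$, and let $\lambda=1/(64B)$. We have $|\lambda\xi_t|\le1/16$, and $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. So the conditional expectation of $\exp(-\lambda\xi_t-\lambda^2\xi_t^2)$ is at most $\exp(-\lambda\bar\xi_t)$. Markov's inequality for the resulting supermartingale gives, with probability at least $1-\delta/2$,
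\[
 \sum_t\bar\xi_t\le\sum_t\xi_t+\lambda\sum_t\xi_t^2+64B\log(2/\delta).
\]
Since $|\xi_t|\le\min\{\max\{a_t,\ell_t\},4C\}$, inequality~\eqref{eq:psi} gives $\lambda\xi_t^2\le(\psi(a_t)+\psi(\ell_t))/4+b_K$. By Proposition~\ref{prop:schedule}, the right side above is at most $9\sum_t\psi(2\ell_t)+O(\nu B)$.

The variables $\psi(2\ell_t)/C$ are independent and lie in $[0,1]$, where $e^x\le1+2x$. Another use of Markov's inequality shows that, with probability at least $1-\delta/2$,
\[
 \sum_t\psi(2\ell_t)\le2T\,\E[\psi(2\ell_1)]+C\log(2/\delta)\le2\sum_kb_kN(s_k/2)+\nu B .
\]
The last step uses the first part of~\eqref{eq:layers}. On both events, Lemma~\ref{lem:tune} and $\Lambda(N)=\sigma\sqrt T$ give $\sum_t\bar\xi_t=O(\nu C+\sigma\sqrt{\nu T})$. By convexity,
\[
 \E_{g\sim\mathcal D}[\mubar(\phat;g)-\mubar(u;g)]\le\frac1T\sum_t\bar\xi_t
 =O\Bigl(\frac{\nu C}T+\sigma\sqrt{\frac\nu T}\Bigr).
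\]
This is at most $\varepsilon$ for the stated sample size.\qed

\section{Regret Lower Bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $i\in V$ and an integer $c\in[-C,C]$, a \emph{request} $(i,c)$ is the function that is $0$ on $\{p\in\Z^V:p_i=c\}$ and $+\infty$ elsewhere. It is \Ln-convex, has a minimizer in $X$, and gives the loss $|p_i-c|$.

We describe two random sequences of at most $T/2$ requests, each with an integer comparator $u\in X$. In both, the remaining rounds use the function that is finite only at $u$, whose loss is $\npm{p-u}$. These rounds neither change $N_u$ nor decrease the regret. They also make $u$ a minimizer of the total loss, because there are at least $T/2$ of them and each earlier loss is $1$-Lipschitz.

\emph{First sequence.} Draw $u$ uniformly from $\{-C,C\}^V$ and request $(i,u_i)$ for $i=1,\dots,n$. Then $N_u\equiv0$, and the expected regret is at least $nC$.

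\emph{Second sequence.} We apply the usual random-sign construction on nested intervals. Let $J=\lfloor\log_4C\rfloor$. For $k=0,\dots,J$, put
\[
 D_k=4^{J-k},\qquad A_k=\lfloor N(D_k)/(2n)\rfloor,\qquad m_k=A_k-A_{k-1}\ge0,
\]
where $A_{-1}=0$. For each coordinate $i$ in turn, start with the interval $[0,D_0]$ and run stages $k=0,\dots,J$. In stage $k$, the current interval has integer endpoints and length $D_k$. Issue $m_k$ requests $(i,c)$, choosing $c$ independently and uniformly from the two endpoints. Call the more frequent endpoint the \emph{winner}, breaking ties arbitrarily. If $k<J$, the next interval is the quarter adjacent to the winner. If $k=J$, let $u_i$ be the winner.

The number of requests is $nA_J\le T/2$. In stage $k$, each error of $u$ is an integer that is at most $D_k$. For an integer $j\in[1,D_0]$, let $k$ be the largest index with $D_k\ge j$. Then $N_u(j)\le nA_k\le N(D_k)\le N(j)$. Since no error exceeds $D_0$, we have $N_u\le N$.

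In one stage of one coordinate, the learner's expected loss is at least $m_kD_k/2$. Let $W$ be the difference between the numbers of requests for the winner and for the other endpoint. Since $u_i$ lies in the interval within $D_k/4$ of the winner, the loss of $u$ is at most $m_kD_k/2-WD_k/4$. Khintchine's inequality gives $\E[W]\ge\sqrt{m_k/2}$. The expected regret is therefore at least
\begin{equation}\label{eq:second}
 \frac n{4\sqrt2}\sum_kD_k\sqrt{m_k}.
\end{equation}
To compare this with $\Lambda(N)$, group the integers $j$ into the intervals $[D_k,4D_k)$ and use $\sqrt{A_k}\le\sum_{l\le k}\sqrt{m_l}$:
\[
 \Lambda(N)=\sum_{j=1}^C\sqrt{N(j)}\le3\sqrt{2n}\sum_kD_k\bigl(\sqrt{A_k}+1\bigr)
 \le4\sqrt{2n}\Bigl(\sum_kD_k\sqrt{m_k}+C\Bigr).
\]
Thus the larger of $nC$ and~\eqref{eq:second} is $\Omega(nC+\sqrt n\,\Lambda(N))$. Both sequences are drawn independently of the learner, so some fixed outcome attains this expected regret.
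\end{proof}

\begin{remark}[General convex losses]
Let $1\le\Delta\le C/4$. In the second sequence, keep only the $h=\Theta(\log(C/\Delta))$ stages with $D_k\ge\Delta$. For $T\ge nh$, give each of them $m_k=\lfloor T/(nh)\rfloor$ requests and multiply its losses by $\Delta/D_k$. Use the zero loss in all remaining rounds. These losses are nonnegative, convex, and $1$-Lipschitz, and $u$ loses at most $\Delta$ in each round. The calculation leading to~\eqref{eq:second} gives expected regret
\[
 \Omega\bigl(nh\Delta\sqrt{T/(nh)}\bigr)=\Omega\bigl(\Delta\sqrt{nT\log(C/\Delta)}\bigr).
\]
So $O(nC+\Delta\sqrt{nT})$ regret is impossible for general convex Lipschitz losses. Our proof avoids this factor through Lemma~\ref{lem:resistance}, which applies because $\mubar(\cdot;g)$ has subgradients in $\Zcal$.
\end{remark}

\end{document}
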